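\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\llog}{\log\log}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}

\title{Optimal Rates in Quantitative Fairness Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games on finite $k$-colored graphs, possibly with random nodes, in which one player wants the number of occurrences of each color to stay close to a prescribed share of the elapsed time $t$. Without random nodes, it is known to be Co-NP-complete whether he can keep the deviation bounded, or in $o(t)$. We determine the rates that lie in between. Either the deviation can be kept in $O(\log t)$ almost surely, or its best almost-sure order is exactly $t^{1/r}$ for an integer $1\le r\le 2k-3$, or exactly $(t\llog t)^{1/r}$ for an integer $2\le r\le 2k-2$. Without random nodes, the best order is either constant or $t^{1/r}$ with $1\le r\le k-1$. All these orders occur. For rational data and every rational $\alpha\in[0,1)$, we show that deciding whether deviation $O(t^\alpha)$ can be enforced with a given probability is Co-NP-complete. With a fixed number of colors, equal shares, and no random nodes, the best order is computable in polynomial time.
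\end{abstract}

\section{Introduction}

An execution of a concurrent system can be described as a path in a graph whose edges are colored by the job that makes progress. Classical fairness only asks that no job be neglected forever. Its quantitative versions assign to every job a share of the time, and ask that the \emph{deviation} between the service received and the service due after $t$ steps be small.

Bianco, Faella, Mogavero, and Murano introduced such requirements on graphs~\cite{BFMM09} and then on games~\cite{BFMM10}, where a scheduler (player~$0$) faces an environment (player~$1$). Their \emph{bounded} goal asks for deviation $O(1)$, and their \emph{balance} and \emph{frequency} goals ask for deviation $o(t)$. The main theorem of~\cite{BFMM10} states that deciding whether player~$0$ wins is Co-NP-complete for these goals. The same complexity was established for multi-dimensional energy and mean-payoff games~\cite{CDHR10,VCD15}. Chatterjee and Doyen~\cite{CD16} extended the mean-payoff result, and with it the case $o(t)$, to games with random nodes. For a fixed number of colors, equal shares, and no random nodes, polynomial algorithms follow from~\cite{CV13} for $o(t)$ and from~\cite{JLS15,CJLS17} for $O(1)$. These results concern the two ends of a scale. When the scheduler wins one goal and loses the other, they do not say how fast the shares can be made to converge.

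The closest work on intermediate growth concerns termination times. For one player and no random nodes, the longest path that stays in a box has polynomial length if it is finite. Its degree is the depth of the decomposition of Karp, Miller, and Winograd~\cite{KMW67,DV95}; see also~\cite{KS88}. Zuleger~\cite{Zul20} computed such degrees for strongly connected vector addition systems, and Ajdar\'ow and Ku\v{c}era considered games~\cite{AK21} and probabilistic systems~\cite{AK23}. Ajdar\'ow~\cite{Ajd25} proved that a strongly connected probabilistic system with initial counters $n$ has termination time either between $n^{r-\varepsilon}$ and $n^{r+\varepsilon}$, for an efficiently computable integer $r$, or superpolynomial; see~\cite{Ajd26} for systems that are not strongly connected. These probabilistic estimates concern a box of fixed size and leave a factor $n^\varepsilon$ open. They do not decide whether deviation $O(t^{1/r})$ can be maintained along an infinite play.

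In this paper we find the optimal almost-sure order of the deviation whenever it exceeds $\log t$, and in all cases when there are no random nodes (Theorem~\ref{thm:rate}). Only finitely many orders are possible for each number of colors, and an iterated logarithm is unavoidable in some games and absent in others. We use this classification to extend Co-NP-completeness from the two ends of the scale to every polynomial tolerance, with random nodes and probability thresholds allowed (Theorem~\ref{thm:main}). For a fixed number of colors, equal shares, and no random nodes, we compute the optimal order in polynomial time (Theorem~\ref{thm:fixed}).

As in~\cite{BFMM10}, we reduce games to graphs through memoryless strategies for player~$1$. On graphs we refine the decomposition of~\cite{KMW67}, using the idea from~\cite{Ajd25} that random fluctuations must lie in a vector space of affordable corrections. The main new step is to run the decomposition from two different starting points and to prove that the two depths together give the exact almost-sure rate.

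\paragraph{Overview.}
Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:games} defines the goals and derives the classification and the Co-NP-completeness result from a lemma on graphs. Section~\ref{sec:graphs} proves that lemma and shows that all the rates occur. Section~\ref{sec:fixed} treats a fixed number of colors, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

Let $k\ge2$ and $[k]=\{1,\dots,k\}$. The quantities $t^\alpha$, $\log t$, and $\llog t$ are read as $1$ when they are undefined or smaller than $1$. Norms are Euclidean.

A \emph{$k$-colored arena} $A$ has a finite set of nodes $V=V_0\uplus V_1\uplus V_*$, an initial node, and edges $E\subseteq V\times[k]\times V$, at least one of which leaves each node. At a node of $V_i$, player~$i$ chooses the next edge. At a \emph{random} node of $V_*$, the edge is drawn from a fixed distribution that is positive on all exiting edges. The arena is \emph{deterministic} if $V_*=\emptyset$, which is the model of~\cite{BFMM10}. It is a \emph{graph} if $V_1=\emptyset$, so a graph may have random nodes.

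Strategies may use memory and randomization. A \emph{memoryless} strategy $\tau$ of player~$1$ selects one edge at each node of $V_1$, and fixing it yields a graph $A_\tau$. A \emph{goal} is a Borel set $W\subseteq[k]^\omega$. Its \emph{value} $\val(A,W)$ is the supremum of the probabilities of $W$ that player~$0$ can guarantee. He \emph{wins} $W$ if he can guarantee probability $1$. On deterministic arenas, Borel determinacy shows that the value is $0$ or $1$, and that winning means having a strategy all of whose plays are in $W$.

In a graph, an \emph{action} is either one edge leaving a node of $V_0$, or the set of all edges leaving a random node. A \emph{component} (usually called an end component) is a non-empty set of actions whose edges form a strongly connected graph. We use the following standard facts~\cite{dA97}. Inside a component, player~$0$ can reach every node almost surely. Under every strategy, almost every play eventually uses only actions of one maximal component. Maximal components and maximal reachability probabilities are computable in polynomial time.

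Besides textbook concentration inequalities and the law of the iterated logarithm for i.i.d.\ variables, we use the martingale form of this law~\cite{Sto70,Fre75}. If $X$ is a martingale with bounded increments, and $\langle X\rangle_t$ is the sum of the conditional variances of its first $t$ increments, then
\begin{equation}\label{eq:lil}
\liminf_{t\to\infty}\frac{X_t}{\sqrt{2\langle X\rangle_t\llog\langle X\rangle_t}}=-1
\quad\text{almost surely on }\{\langle X\rangle_t\to\infty\}.
\end{equation}

A goal is \emph{prefix-independent} if adding or removing a finite prefix preserves membership. It is \emph{convex} if it contains every shuffle of two of its words. The next theorem extends a result of Kopczy\'nski~\cite{Kop06} to random nodes.

\begin{theorem}[\cite{GK,GH10}]\label{thm:half}
Let $W$ be a prefix-independent and convex goal. Then $\val(A,W)=\min_\tau\val(A_\tau,W)$, where $\tau$ ranges over the memoryless strategies of player~$1$. Moreover, player~$0$ has a strategy that guarantees $\val(A,W)$.
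\end{theorem}

The first part is the main theorem of~\cite{GK}, applied to the indicator of the complement of $W$. That paper colors state-action pairs. Our arenas take this form if the edge leaving a random node is drawn when the node is entered. The second part is from~\cite{GH10}.

\section{Colored Games with Rate Goals}\label{sec:games}

A \emph{target} is a probability vector $f\in\mathbb{R}^k$. It is \emph{uniform} if all its entries are $1/k$. An edge $e$ of color $j$ has \emph{weight} $w(e)=b_j$, where $b_j$ is the $j$-th unit vector minus $f$. Weights lie in a space of dimension $k-1$. Let $z_t$ be the total weight of the first $t$ edges of a play, and let $D(t)=\norm{z_t}$ be its \emph{deviation}. For a non-decreasing function $g\ge1$ with $g(t+1)=O(g(t))$, we consider two goals.
\begin{enumerate}
\item The goal $O_f(g)$ contains the color sequences with $D(t)=O(g(t))$. The constant may depend on the sequence.
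\item For unbounded $g$, the goal $o_f(g)$ contains those with $D(t)=o(g(t))$.
\end{enumerate}
The frequency-$f$ goal of~\cite{BFMM10} is $o_f(t)$. For uniform $f$, the balance goal is $o_f(t)$ and the bounded goal is $O_f(1)$. We call $O_f(g)$ and $o_f(g)$ \emph{polynomial goals} if $g=t^\alpha(\llog t)^\beta$ for rationals $0<\alpha\le1$ and $\beta\ge0$.

\begin{lemma}\label{lem:convex}
The goals $O_f(g)$ and $o_f(g)$ are Borel, prefix-independent, and convex.
\end{lemma}
\begin{proof}
They are defined by a limit superior of continuous functions, so they are Borel. Changing a prefix shifts time and weight by constants, which is harmless by the assumptions on $g$. Since $g$ is non-decreasing, and unbounded in the second case, neither goal changes if $D(t)$ is replaced by $\max_{s\le t}D(s)$. For a shuffle of two words, this maximum is at most the sum of the maxima for the two words.
\end{proof}

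When $f$ is uniform, $b_1,\dots,b_{k-1}$ are linearly independent and $b_1+\dots+b_k=0$. In constructions we may then use edges of weight $0$ or $-b_j$. They stand for paths that show once each color, or once each color other than $j$. This replacement changes time by a bounded factor and the deviation by a bounded amount.

\subsection{A Scheduling Example}

A machine has two modes, and in mode $i\in\{1,2\}$ it can only run job $i$. Changing mode takes one step of a set-up job, which has color $3$. The target is $f=(\frac12,\frac12,0)$. If the deviation is at most $B$ up to time $t$, then there are $O(B)$ changes of mode and each stay in a mode has length $O(B)$. Hence $t=O(B^2)$. Conversely, staying $n$ steps in each mode during the $n$-th round gives deviation $O(\sqrt t)$. The goals of~\cite{BFMM10} reveal that the frequencies can be met, while the best possible guarantee is $\sqrt t$.

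Randomness creates other rates. If a fair coin chooses between two jobs with equal shares, the rate is $\sqrt{t\llog t}$. Section~\ref{sec:examples} nests these two mechanisms. One order of nesting gives $t^{1/3}$, and the other gives $(t\llog t)^{1/3}$.

\subsection{The Optimal Rate}

Consider the following sets of functions, which are linearly ordered by growth:
\begin{align*}
\Gamma_k&=\{t^{1/r}\mid 1\le r\le 2k-3\}\cup\{(t\llog t)^{1/r}\mid 2\le r\le 2k-2\},\\
\Delta_k&=\{t^{1/r}\mid 1\le r\le k-1\}\subseteq\Gamma_k ,
\end{align*}
where $r$ is an integer. The next lemma is proved in Section~\ref{sec:graphs}.

\begin{lemma}\label{lem:graph}
Let $H$ be a maximal component of a $k$-colored graph, and let $f$ be a target. There is $\gamma_H\in\Gamma_k\cup\{\log t\}$ such that, from every node of $H$:
\begin{enumerate}
\item player~$0$ wins $O_f(\gamma_H)$;
\item if $\gamma_H\in\Gamma_k$, then $o_f(\gamma_H)$ has probability $0$ under every strategy that uses only actions of $H$.
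\end{enumerate}
For deterministic graphs, the same holds with $\gamma_H\in\Delta_k\cup\{1\}$. If $f$ and the probabilities are rational, $\gamma_H$ is computable in polynomial time.
\end{lemma}

Call $H$ \emph{good} for $O_f(g)$ if $\gamma_H=O(g)$, and good for $o_f(g)$ if $\gamma_H=o(g)$.

\begin{corollary}\label{cor:reach}
Let $A$ be a graph. Let $W$ be a polynomial goal, or $O_f(\log t)$, or, if $A$ is deterministic, $O_f(1)$. Then $\val(A,W)$ is the maximal probability of reaching a maximal component that is good for $W$.
\end{corollary}
\begin{proof}
From a good component player~$0$ wins $W$. If $H$ is not good, then $\gamma_H\in\Gamma_k$ and, since the growth rates involved are comparable, $W\subseteq o_f(\gamma_H)$. After any finite history ending in $H$, a strategy can be modified so that it stays in $H$, without affecting the plays that already do. By Lemma~\ref{lem:graph} and a countable union over histories, the plays of $W$ that eventually stay in $H$ have probability $0$. Almost every play eventually stays in some maximal component, and the claim follows.
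\end{proof}

\begin{theorem}\label{thm:rate}
Let $A$ be a $k$-colored arena and $f$ any target. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] Player~$0$ wins $O_f(\log t)$.
\item[(b)] There is $\gamma\in\Gamma_k$ such that player~$0$ wins $O_f(\gamma)$, while $\val(A_\tau,o_f(\gamma))<1$ for some memoryless strategy $\tau$ of player~$1$.
\end{enumerate}
If $A$ is deterministic, then in case (a) player~$0$ wins $O_f(1)$, and in case (b) we have $\gamma\in\Delta_k$.

For uniform $f$, every $\gamma\in\Gamma_k$ occurs in a $k$-colored graph, and every $\gamma\in\Delta_k$ occurs in a deterministic one. Some graph in case (a) has $\val(A,o_f(\log t))=0$.
\end{theorem}
\begin{proof}
The two cases exclude each other, because $\log t=o(\gamma)$ for $\gamma\in\Gamma_k$. Let $\gamma$ be the least element of $\Gamma_k\cup\{\log t\}$ with $\val(A,O_f(\gamma))=1$. It exists, since every play is in $O_f(t)$. By Theorem~\ref{thm:half} and Lemma~\ref{lem:convex}, player~$0$ wins $O_f(\gamma)$. If $\gamma$ has a predecessor $\gamma^-$, then $\val(A_\tau,O_f(\gamma^-))<1$ for some memoryless $\tau$. The goals $O_f(\gamma^-)$ and $o_f(\gamma)$ have the same good components in $A_\tau$, so Corollary~\ref{cor:reach} gives (b). For deterministic arenas, use $\Delta_k\cup\{1\}$ in the same argument. The examples are given in Section~\ref{sec:examples}.
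\end{proof}

In case (b) we call $\gamma$ the \emph{rate} of $A$. A deterministic arena in case (a) has rate $1$.

\subsection{Co-NP Membership}

In decision problems, the probabilities, the target $f$, the exponents $\alpha,\beta$, and a threshold $p\in(0,1]$ are rationals written in binary. The number of colors is part of the input.

\begin{lemma}\label{lem:member}
For $W$ a polynomial goal or $O_f(1)$, deciding whether $\val(A,W)\ge p$ is in Co-NP.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:half}, the value is less than $p$ iff $\val(A_\tau,W)<p$ for some memoryless $\tau$, which we guess. For a polynomial goal, Lemma~\ref{lem:graph} and Corollary~\ref{cor:reach} give $\val(A_\tau,W)$ in polynomial time.

For $W=O_f(1)$, let $A'$ be the deterministic arena obtained from $A_\tau$ by handing the random nodes to player~$1$. Let $Q$ be the set of nodes from which player~$0$ wins $W$ in $A'$. We claim that $\val(A_\tau,W)$ is the maximal probability of reaching $Q$. It is clearly at least that. For the converse, fix an integer $B$. By K\"onig's lemma there is $m$ such that, from every node outside $Q$, player~$1$ can force in $A'$ a change of weight of norm greater than $2B$ within $m$ steps. In $A_\tau$, the random nodes follow this strategy for $m$ steps with probability bounded away from $0$, whatever the history. So the plays that avoid $Q$ and always satisfy $D(t)\le B$ have probability $0$. A union over $B$ proves the claim.

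We now also guess a set $Q'$ and, for each node outside $Q'$, a memoryless strategy of player~$1$ in $A'$. By Corollary~\ref{cor:reach}, we can verify in polynomial time that these strategies win from their nodes, which implies $Q\subseteq Q'$. We then check that the maximal probability of reaching $Q'$ in $A_\tau$ is less than $p$. If $\val(A_\tau,W)<p$, Theorem~\ref{thm:half} provides a successful guess with $Q'=Q$.
\end{proof}

\subsection{Co-NP Hardness}

The reduction printed in~\cite{BFMM10} starts from validity of formulas in conjunctive normal form, which is decidable in polynomial time. We therefore adapt the reduction of Chatterjee, Doyen, Henzinger, and Raskin~\cite{CDHR10}.

\begin{lemma}\label{lem:hard}
Let $\psi$ be a 3-CNF formula with fewer than $k$ variables, and let $f$ be uniform. One can build in polynomial time a deterministic $k$-colored arena $A_\psi$ that has rate $t$ if $\psi$ is satisfiable, and rate $1$ otherwise.
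\end{lemma}
\begin{proof}
At the initial node, player~$0$ picks a clause, with weight $0$. Player~$1$ then picks one of its literals and returns to the initial node, with weight $b_j$ for $x_j$ and $-b_j$ for $\lnot x_j$.

Given a satisfying assignment, player~$1$ always picks a true literal. Take a linear form that maps $b_j$ to $1$ if $x_j$ is true and to $-1$ if it is false. It grows by $1$ in each round, so $D(t)=\Omega(t)$. If $\psi$ is unsatisfiable, every memoryless strategy of player~$1$ picks opposite literals in some two clauses. Alternating between these clauses keeps $D$ bounded. By Theorem~\ref{thm:half}, player~$0$ wins $O_f(1)$.
\end{proof}

\begin{theorem}\label{thm:main}
Given a colored arena, possibly with random nodes, a threshold $p$, and a goal that is either polynomial or $O_f(1)$, all with rational data, it is Co-NP-complete whether player~$0$ can guarantee the goal with probability at least $p$.

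Hardness holds on deterministic arenas with uniform $f$, for each fixed goal $O_f(t^\alpha)$ with $0\le\alpha<1$ and each fixed goal $o_f(t^\alpha)$ with $0<\alpha\le1$. Moreover, for any two rates $\gamma=o(\gamma')$ in $\bigcup_k\Gamma_k$, it is Co-NP-hard to distinguish arenas of rate $\gamma$ from arenas of rate $\gamma'$.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:half} and Lemma~\ref{lem:member}. Lemma~\ref{lem:hard} gives hardness for every goal between $O_f(1)$ and $o_f(t)$. For the last claim, take $k$ large enough and let $G,G'$ be the graphs of rates $\gamma,\gamma'$ from Section~\ref{sec:examples}. Player~$1$ first chooses between $G$ and a node where player~$0$ chooses between $G'$ and $A_\psi$. The rate is $\gamma$ if $\psi$ is unsatisfiable, and $\gamma'$ otherwise.
\end{proof}

\section{The Rate Problem on Graphs}\label{sec:graphs}

In this section we fix a maximal component $H$ of a graph. We only use the fact that the weights lie in a Euclidean space of dimension $d=k-1$. The letters $c,C$ denote positive constants that depend on the weighted graph and may change from line to line.

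For a function $\varphi$ on edges, $\Ex_a[\varphi]$ is its mean under action $a$. For a function $h$ on nodes and an edge $e$ from $v$ to $v'$, let $\nabla h(e)=h(v')-h(v)$. A \emph{flow} assigns a load $x_a\ge0$ to each action so that the conservation equations $\sum_ax_a\Ex_a[\nabla h]=0$ hold for all $h$. Its weight is $w(x)=\sum_ax_a\Ex_a[w]$. A flow induces a circulation on the edges. Hence its support is a union of node-disjoint components, called the components of the support, and its restriction to each of them is a flow. Conversely, every component is the support of a flow, as a stationary distribution shows.

For a set of actions $S$ and a component $K$, we define:
\begin{itemize}
\item $M(S)$, the polyhedral cone of the weights of the flows supported in $S$;
\item $Z(S)$, the largest support of a flow of weight $0$ supported in $S$;
\item $L(K)$, the linear span of the weights of the closed walks in $K$. It contains $M(K)$.
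\end{itemize}
By Farkas' lemma, applied to each action outside $Z(S)$ and summed, there are a vector $\lambda$ and a real function $h$ with
\begin{equation}\label{eq:farkas}
\Ex_a[\lambda\cdot w+\nabla h]\le0\ \text{ for }a\in S,\qquad
\Ex_a[\lambda\cdot w+\nabla h]\le-1\ \text{ for }a\in S\setminus Z(S).
\end{equation}

Call $S$ \emph{centered} if $Z(S)=S$. Every set $Z(S)$ is centered. Let $S$ be centered, and let $x^0$ be a flow of weight $0$ with support $S$. Adding a multiple of $x^0$ turns any signed solution of the conservation equations on $S$ into a flow of the same weight. So $M(S)$ is the linear space of the weights of these solutions. Let $\pi$ be the orthogonal projection onto $M(S)^\perp$. Since $\pi w(x)$ vanishes on all the solutions, there is $h:V\to M(S)^\perp$ such that
\begin{equation}\label{eq:noise}
\xi=\pi w+\nabla h\quad\text{satisfies}\quad\Ex_a[\xi]=0\ \text{ for all }a\in S.
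\end{equation}
By the maximum principle, a function $h'$ with $\Ex_a[\nabla h']=0$ throughout a component is constant on it. So the values of $\xi$ on the edges of $S$ do not depend on the choice of $h$. Let $Y(S)$ be the set of \emph{noisy} actions of $S$, namely those having an edge with $\xi\ne0$. Their fluctuations cannot be corrected by flows in $S$. Summing $\xi$ along a walk gives
\begin{equation}\label{eq:walk}
L(K)\subseteq M(S)\quad\text{for every component }K\subseteq S\setminus Y(S).
\end{equation}

\begin{definition}
A \emph{chain} of $H$ starts from $R_1=H$ and a set $Y_1$, and continues by
\[
R_{\ell+1}=\bigcup_KZ(K\setminus Y_\ell),\qquad Y_{\ell+1}=\bigcup_KY(R_{\ell+1}\cap K),
\]
where $K$ ranges over the components of $R_\ell$. The \emph{plain chain} has $Y_1=\emptyset$, and the \emph{quiet chain} has $Y_1=Y(Z(H))$. The \emph{depth} of a chain is the number of non-empty sets $R_\ell$, possibly infinite.
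\end{definition}

\begin{theorem}\label{thm:depth}
Let $r$ and $r'$ be the depths of the plain and the quiet chain. If $r$ is finite, then $r'\in\{r-1,r\}$. The function of Lemma~\ref{lem:graph} is
\[
\gamma_H=\begin{cases}
t^{1/r}&\text{if }r<\infty\text{ and }r'=r,\\
(t\llog t)^{1/r}&\text{if }r<\infty\text{ and }r'=r-1,\\
\log t\quad(\text{$1$ for deterministic graphs})&\text{if }r=\infty.
\end{cases}
\]
\end{theorem}

\subsection{Proof of Lemma~\ref{lem:graph} and Theorem~\ref{thm:depth}}

We first prove the lower bounds, and then build strategies that match them.

\begin{lemma}\label{lem:lower}
Consider any strategy that uses only actions of $H$, and let $m\ge2$.
\begin{enumerate}
\item If $R_m=\emptyset$ in the plain chain, then $D(t)=o(t^{1/(m-1)})$ has probability $0$.
\item If $R_m=\emptyset$ in the quiet chain, then $D(t)=o((t\llog t)^{1/m})$ has probability $0$.
\end{enumerate}
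\end{lemma}
\begin{proof}
Let $v_t$ be the node at time $t$, and let $\#_t(S)$ count the steps among the first $t$ that use an action of $S$. Put $\nu_\ell=1+\#_t(H\setminus R_\ell)$. Fix $B,y\ge1$, and let $T_B$ be the first time with $D(t)>B$. Conditional means are taken given the history and the action just chosen.

Suppose that a martingale $X$ starts at $0$, has increments bounded by $b$, and moves only on steps from $S$. For $\eta>0$, Hoeffding's lemma shows that $\exp\big(2\eta b^{-2}(X_t-\eta\#_t(S))\big)$ is a supermartingale. Hence, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:ville}
X_t\le\eta\,\#_t(S)+yb^2/(2\eta)\quad\text{for all }t.
\end{equation}
In Steps 1 and 2 we apply this to martingales stopped at $T_B$.

\emph{Step 1.} For $\ell\ge1$, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:drift}
\nu_{\ell+1}\le C\big(B\nu_\ell+\#_t(Y_\ell)+yB\big)\quad\text{for all }t\le T_B.
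\end{equation}
For each component $K$ of $R_\ell$, take $\lambda_K,h_K$ from~\eqref{eq:farkas} for the set $K\setminus Y_\ell$. On the edges of $K$ put $\delta=\lambda_K\cdot w+\nabla h_K$. Let $\psi_t=\lambda_K\cdot z_t+h_K(v_t)$ if $v_t$ is a node of $K$, and $\psi_t=0$ if $v_t$ is in no component of $R_\ell$. Choose $C_1$, independent of $B$, with $|\psi_t|\le C_1B$ for $t\le T_B$, and set $\varphi_t=\psi_t-\psi_t^2/(4C_1B)$. Then $|\varphi_t|\le CB$, so any step changes $\varphi$ by at most $CB$. A step in $R_\ell$ changes it by
\[
\Big(1-\frac{\psi_t}{2C_1B}\Big)\delta-\frac{\delta^2}{4C_1B}.
\]
The factor in parentheses lies in $[\frac12,\frac32]$, so this change is bounded by $C$.

Let $S$ be the set of actions of $R_\ell\setminus Y_\ell$ on which $\delta$ is not identically zero. It contains $S'=R_\ell\setminus(Y_\ell\cup R_{\ell+1})$. The mean change of $\varphi$ is at most $-c/B$ on $S$, and at most $-\frac12-c/B$ on $S'$. Let $X$ be the sum of the changes on steps from $S$, each minus its conditional mean. Summing over all steps gives
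\[
\tfrac12\#_t(S')+\tfrac cB\#_t(S)\le CB\nu_\ell+C\#_t(Y_\ell)+X_t.
\]
Apply~\eqref{eq:ville} with $\eta=c/B$, and note that $\nu_{\ell+1}\le\nu_\ell+\#_t(Y_\ell)+\#_t(S')$. This proves~\eqref{eq:drift}.

\emph{Step 2.} For $\ell\ge2$, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:diffusion}
\#_t(Y_\ell)\le C\big(B^2\nu_{\ell-1}+B\nu_\ell+yB^2\big)\quad\text{for all }t\le T_B.
\end{equation}
For each component $K$ of $R_{\ell-1}$, take $\pi_K,h_K$ from~\eqref{eq:noise} for the centered set $R_\ell\cap K$. Let $\varphi_t=\norm{\pi_Kz_t+h_K(v_t)}^2$ if $v_t$ is a node of $K$, and $\varphi_t=0$ if it is in no such component. Then $0\le\varphi_t\le CB^2$. A step in $R_{\ell-1}$ changes $\varphi$ by at most $CB$, and a step in $R_\ell\setminus Y_\ell$ does not change it. A step with $a\in Y_\ell$ has mean change $\Ex_a[\norm\xi^2]\ge c$. Hence
\[
c\,\#_t(Y_\ell)\le CB^2\nu_{\ell-1}+CB\nu_\ell+X_t,
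\]
where the martingale $X$ moves only on $Y_\ell$, by at most $CB$. Now~\eqref{eq:ville} with $\eta=c/2$ proves~\eqref{eq:diffusion}.

\emph{Step 3: the plain chain.} Since $\nu_1=1$, induction on $\ell$ with~\eqref{eq:drift} and~\eqref{eq:diffusion} gives $\nu_\ell\le CB^{\ell-2}(\#_t(Y_1)+yB)$ for $2\le\ell\le m$. If $R_m=\emptyset$ then $\nu_m=t+1$. So in either chain, with probability at least $1-2me^{-y}$,
\begin{equation}\label{eq:time}
t\le CB^{m-2}\big(\#_t(Y_1)+yB\big)\quad\text{for all }t\le T_B.
\end{equation}
In the plain chain this says $T_B\le CyB^{m-1}$. On the other hand, $D(t)=o(t^{1/(m-1)})$ implies $T_B>CyB^{m-1}$ for all large $B$. By Fatou's lemma, this event has probability at most $2me^{-y}$. Letting $y\to\infty$ proves item~1.

\emph{Step 4: the quiet chain.} Let $U=M(Z(H))$, and take $\pi,h,\xi$ from~\eqref{eq:noise} for $Z(H)$. Two flows with opposite weights are both supported in $Z(H)$. So $U$ is the largest subspace contained in $M(H)$, and the polar cone of $M(H)$ spans $U^\perp$. This cone therefore contains a vector $\lambda$ that is orthogonal to none of the finitely many non-zero values of $\xi$.

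Since $\lambda\cdot w(x)\le0$ for all flows in $H$, Farkas' lemma gives $h'$ such that $\delta=\lambda\cdot w+\nabla h'$ has $\Ex_a[\delta]\le0$ for all $a\in H$. Summing against a flow of weight $0$ with support $Z(H)$ shows that equality holds on $Z(H)$. By the maximum principle, $h'-\lambda\cdot h$ is constant on each component of $Z(H)$. Thus $\delta=\lambda\cdot\xi$ on the edges of $Z(H)$, and $\delta$ has positive variance under every action of $Y_1$.

Let $X_t$ be the sum of $\delta-\Ex_a[\delta]$ over the first $t$ steps. Then $\lambda\cdot z_t\le X_t+C$ and $\langle X\rangle_t\ge c\,\#_t(Y_1)$. By~\eqref{eq:lil}, almost surely either $\#_t(Y_1)$ is bounded, or
\begin{equation}\label{eq:often}
\#_t(Y_1)\,\llog\#_t(Y_1)\le C\,D(t)^2\quad\text{for infinitely many }t.
\end{equation}
By the Borel--Cantelli lemma, almost surely there is $i_0$ such that~\eqref{eq:time} holds with $B=2^i$ and $y=\sqrt B$ for all $i\ge i_0$. Let $B_t$ be the least such $B$ with $B\ge\max_{s\le t}D(s)$, so that $t\le T_{B_t}$. In both alternatives above, $\#_t(Y_1)=O(B_t^2/\llog B_t)$ along an infinite sequence of times. Along this sequence,~\eqref{eq:time} gives $t=O(B_t^m/\llog B_t)$, and hence $B_t=\Omega((t\llog t)^{1/m})$. This proves item~2.
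\end{proof}

Our strategies are assembled from tours. As in approachability~\cite{Bla56}, they steer against the error accumulated so far. Fix a \emph{base} node in every component $K$. A \emph{type} of $K$ is a flow $\theta$ with support $K$. A \emph{tour} of type $\theta$ starts at the base and chooses actions with probabilities proportional to $\theta$. It ends at the first return to the base by which all nodes of $K$ have been visited.

The underlying Markov chain is irreducible, and $\theta$ is proportional to its stationary distribution on actions. Successive tours of one type are i.i.d. By the ergodic theorem, their mean weight $\mu_\theta$ is a positive multiple of $w(\theta)$. Their length has an exponential tail, so Bernstein's inequality applies to the total weight $\Sigma_j$ of $j$ tours:
\begin{equation}\label{eq:tail}
\Pr(\text{length}>y)\le Ce^{-cy},\qquad
\Pr(\norm{\Sigma_j-j\mu_\theta}>y)\le Ce^{-c\min(y^2/j,\,y)}.
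\end{equation}

\begin{lemma}\label{lem:correct}
Let $S$ be centered. There is a finite set $\Theta$ of types of the components of $S$, with at least one for each component, that has the following property. For all $u\in M(S)$ and all integers $N\ge1$, there are integers $n_\theta$ with
\[
N\le n_\theta\le C(N+\norm u)\qquad\text{and}\qquad\Big\|u+\sum_{\theta\in\Theta}n_\theta\mu_\theta\Big\|\le C.
\]
\end{lemma}
\begin{proof}
Let $x^0$ be a flow of weight $0$ with support $S$, and let $x^1,\dots,x^j$ be flows in $S$ whose weights generate the cone $M(S)$. Let $\Theta$ consist of the restrictions of $x^0$ and of the flows $x^0+x^i$ to the components of $S$. The vectors $\mu_\theta$ generate $M(S)$ as a cone. Express a basis of this space, and its opposite, as non-negative combinations of them. It follows that every $v\in M(S)$ is such a combination with coefficients at most $C\norm v$. Apply this to $v=-u-N\sum_\theta\mu_\theta$, round the coefficients down, and add $N$.
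\end{proof}

Write $[u]_y$ for $u$ if $\norm u\le y$, and for $yu/\norm u$ otherwise. Call a component $K$ \emph{self-correcting} if $M(K)=L(K)$.

\begin{lemma}\label{lem:self}
If $H$ contains a self-correcting component $K$, player~$0$ can ensure $D(t)=O(\log t)$ almost surely inside $H$. If the graph is deterministic, he can ensure $D(t)=O(1)$.
\end{lemma}
\begin{proof}
Since $M(K)$ is a subspace, a flow with support $K$ can be completed to one of weight $0$. So $K$ is centered. Player~$0$ moves to its base and then plays in rounds. Let $u\in L(K)=M(K)$ be the total weight of the previous rounds, and let $\Lambda\ge1$ be a constant. In round $n$ he plays the tours that Lemma~\ref{lem:correct} prescribes for the vector $[u]_{\Lambda\log n}$ and $N=1$. There are at most $C\Lambda\log n$ of them.

Call the round regular if each tour has length at most $\Lambda\log n$ and, for each type, all partial sums of weights are within $\Lambda\log n/(2|\Theta|)$ of their means. By~\eqref{eq:tail}, a round is irregular with probability at most $C\Lambda\log n\cdot e^{-c\Lambda\log n}$, where $c,C$ do not depend on $\Lambda$. For large $\Lambda$ this is summable, so almost surely all late rounds are regular. A late regular round replaces $u$ by a vector of norm at most
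\[
\max(\norm u-\Lambda\log n,0)+C+\tfrac12\Lambda\log n\le\max(\norm u,\Lambda\log n).
\]
During the round the weight moves by $O(\log n)$. As round $n$ starts at time at least $n-1$, we get $D(t)=O(\log t)$.

In a deterministic graph, the weights of the simple cycles of $K$ generate $L(K)$ as a cone. Fix a closed walk $\rho_0$ from the base through all nodes of $K$. For each simple cycle $\rho$, insert $j$ copies of $\rho$ into $\rho_0$. Generating a vector space as a cone is preserved by small perturbations inside that space. So for large $j$ the vectors $w(\rho)+w(\rho_0)/j$ still generate $L(K)$. Use these closed walks in place of tours, with multiplicities chosen as in Lemma~\ref{lem:correct} for $u$ and $N=1$. Then $\norm u\le C$ after every round, and rounds have bounded length.
\end{proof}

The components of the sets $R_\ell$ of a chain form a tree with root $H$. The children of a component $K$ of level $\ell$ are the components of $R_{\ell+1}\cap K$. Occurrences of one component at different levels count as different nodes of the tree. Let $U_K$ be the subspace $M(R_{\ell+1}\cap K)$. By the definitions and~\eqref{eq:walk},
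\begin{equation}\label{eq:tree}
U_{K'}\subseteq U_K\ \text{ for each child $K'$ of $K$},\qquad L(K'')\subseteq U_K\ \text{ for each grandchild $K''$ of $K$}.
\end{equation}
In the quiet chain we also have
\begin{equation}\label{eq:quiet}
U_H\subseteq M(Z(H)),\qquad L(K')\subseteq M(Z(H))\ \text{ for each child $K'$ of the root}.
\end{equation}

\begin{lemma}\label{lem:upper}
If $R_m\ne\emptyset$ in the plain chain, player~$0$ can ensure $D(t)=O((t\llog t)^{1/m})$ almost surely inside $H$. If $R_m\neq\emptyset$ in the quiet chain, he can likewise ensure $D(t)=O(t^{1/m})$.
\end{lemma}
\begin{proof}
The case $m=1$ is trivial, so let $m\ge2$. Cut the tree at level $m$ and put $U_K=\{0\}$ on that level. This preserves~\eqref{eq:tree}. For $K$ of level $\ell<m$, let $\Theta_K$ be given by Lemma~\ref{lem:correct} for $R_{\ell+1}\cap K$. Give the root an arbitrary type.

A tour of $K$ may be suspended at the base of a child while tours of that child are played. These end where they began, and the tour of $K$ then resumes. The weight and the length of a tour always refer to its own steps only.

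\emph{Accounts.} Let $s_K$ be the total weight of the completed tours of the children of $K$. Let $q_K$ be its projection onto $U_K^\perp$, and put
\[
u_K=s_K-q_K+\sum_{K'\text{ child of }K}q_{K'}.
\]
Thus $K$ passes to its parent the error $q_K$ that it cannot correct. For a child $K'$, the vector $q_{K'}$ is $s_{K'}$ minus a vector of $U_{K'}$, and both lie in $U_K$ by~\eqref{eq:tree}. Therefore
\begin{equation}\label{eq:account}
u_K\in U_K\qquad\text{and}\qquad\sum_Ks_K=q_H+\sum_Ku_K.
\end{equation}

\emph{The strategy.} Round $n$ has parameter $N=N_n$, where $N_n=\lceil n\llog n\rceil$ for the plain chain and $N_n=n$ for the quiet chain. Let $\Lambda\ge1$ be a constant to be fixed below, and let $\Lambda'=|V|\Lambda+2$. After moving to the base of $H$, player~$0$ plays one \emph{full} tour of the root in each round. A full tour of a leaf is an ordinary tour. A full tour of any other $K$ proceeds as follows.
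\begin{enumerate}
\item At its start, take the numbers $n_\theta$, for $\theta\in\Theta_K$, that Lemma~\ref{lem:correct} gives for $[u_K]_{\Lambda'N}$ and $N$.
\item On the first visit to the base of a child $K'$, play $n_\theta$ tours of each type $\theta$ of $K'$. These are at least $N$ tours.
\item Such a tour is itself full if it is among the first $N$ of them and, at its start, $q_{K'}$ is within $\Lambda N$ of the value it had at the start of the tour of $K$. Otherwise it is played without suspensions.
\end{enumerate}
A full tour directly contains at most $C\Lambda'N$ tours, with $C$ independent of $\Lambda$. So a round contains $O(N^{m-1})$ tours.

\emph{Rounds are long.} Consider a full tour of $K$ and a child $K'$. The mean weights of the types in $\Theta_{K'}$ lie in $U_{K'}$, and their multiplicities are fixed at the start of each full tour of $K'$. Hence the changes of $q_{K'}$ over successive tours of $K'$ are martingale differences. Their conditional second moments are at most $C\Lambda'N$, again with $C$ independent of $\Lambda$. By Kolmogorov's inequality, one of the first $N$ partial sums exceeds $\Lambda N$ in norm with probability at most $C\Lambda'/\Lambda^2$. Fix $\Lambda$ so that this is at most $\frac12$. Then, given the past, a full tour of $K$ contains on average at least $N/2$ full tours of $K'$.

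Fix a component of level $m$, and let $J_n$ be the number of its full tours in round $n$. We have $J_n\le N_n^{m-1}$. By induction along its branch, the mean of $J_n$ given the earlier rounds is at least $(N_n/2)^{m-1}$. By Azuma's inequality and Borel--Cantelli, almost surely
$\sum_{i\le n}J_i\ge\sum_{i\le n}(N_i/2)^{m-1}-n^{2/3}N_n^{m-1}$ for all large $n$. So every time $t$ in a late round $n$ satisfies
\begin{equation}\label{eq:long}
t\ge c\,nN_n^{m-1}.
\end{equation}

\emph{Accounts stay small.} By~\eqref{eq:tail} and Borel--Cantelli, almost surely all late rounds have two properties. First, every tour has length at most $N^{2/3}$. Second, within every full tour, each partial sum of the weights of the directly contained tours is within $N^{2/3}$ of the sum of their means.

Consider such a round. During a full tour of $K'$, the vector $q_{K'}$ moves by at most $N^{2/3}$. By rule~3, it therefore moves by at most $\Lambda N+N^{2/3}$ during a full tour of the parent $K$. There are at most $|V|$ children. So, for large $N$, a full tour of $K$ replaces $u_K$ by a vector of norm at most
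\[
\max(\norm{u_K}-\Lambda'N,0)+C+N^{2/3}+|V|(\Lambda N+N^{2/3})\le\max(\norm{u_K},\Lambda'N).
\]
The vector $u_K$ moves by $O(N)$ during such a tour, and it does not move at other times. Hence $u_K=O(N_n)$ throughout round $n$. The completed tours of the root have total weight $O(n)$ by the law of large numbers. The at most $m$ unfinished tours contribute $O(N_n^{2/3})$. By~\eqref{eq:account}, almost surely
\begin{equation}\label{eq:rest}
z_t=q_H+O(N_n)\quad\text{throughout round }n.
\end{equation}

\emph{The plain chain.} Up to round $n$, the children of the root make $O(nN_n)$ tours. For each type, the projections of their weights onto $U_H^\perp$ are i.i.d.\ with mean $0$. The law of the iterated logarithm gives $q_H=O(\sqrt{nN_n\llog n})=O(N_n)$, so $D(t)=O(N_n)$. By~\eqref{eq:long}, $N_n^m=O(t\llog n)=O(t\llog t)$, as required.

\emph{The quiet chain.} Here $q_H\in M(Z(H))$ by~\eqref{eq:quiet}, which lets us cancel it. Let $\delta_n$ be the change of $q_H$ in round $n$, so $\norm{\delta_n}\le n^{2/3}$ for large $n$. We end round $n$ with one more tour of the root. It is suspended only to play the tours that Lemma~\ref{lem:correct} prescribes for $S=Z(H)$, $u=\delta_n$, and $N=1$. These \emph{extra} tours have no suspensions and enter no account. So the analysis above is unchanged, except that their weight is added to~\eqref{eq:rest}.

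Up to round $n$ there are $O(n^{5/3})$ extra tours. Almost surely their lengths are $O(\log n)$ and, by the law of the iterated logarithm, their total weight is within $o(n)$ of the sum of their means. By Lemma~\ref{lem:correct}, this sum is $-q_H+O(n)$ throughout round $n$. Hence $D(t)=O(n)$, and~\eqref{eq:long} gives $n=O(t^{1/m})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph} and Theorem~\ref{thm:depth}]
If $H$ contains a self-correcting component, Lemma~\ref{lem:self} gives $\gamma_H=\log t$, or $\gamma_H=1$ for a deterministic graph. In this case $r=\infty$ by Lemma~\ref{lem:lower}.

Suppose that it contains none. Then, for each component $K\subseteq H$, every subspace contained in $M(K)$ has dimension less than $\dim L(K)$. In particular $\dim L(K)\ge1$. By~\eqref{eq:tree}, $\dim L$ drops strictly from a component to its grandchildren, so $r\le2d$. In the quiet chain, \eqref{eq:quiet} gives $\dim L\le d-1$ already at level $2$, so $r'\le2d-1$.

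By Lemma~\ref{lem:upper}, player~$0$ can ensure $O(t^{1/r'})$, and he can also ensure $O((t\llog t)^{1/r})$. By Lemma~\ref{lem:lower}, both $o(t^{1/r})$ and $o((t\llog t)^{1/(r'+1)})$ have probability $0$. Comparing these bounds gives $r'\le r\le r'+1$. They match at $t^{1/r}$ if $r'=r$, and at $(t\llog t)^{1/r}$ if $r'=r-1$. Since $r'\ge1$ and $d=k-1$, this function is in $\Gamma_k$.

In a deterministic graph no action is noisy, so the two chains coincide. By~\eqref{eq:walk}, $L(K')\subseteq U_K$ then holds already for children $K'$. Hence $r'=r\le d$.

Finally, it suffices to compute $2d+1$ levels of each chain. A set $Z(S)$ is found with one linear program per action. For centered $S$, the space $M(S)$ and the set $Y(S)$ are found by linear algebra. Only sets of actions are passed from one level to the next, so the total time is polynomial.
\end{proof}

\subsection{All Rates Occur}\label{sec:examples}

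We complete the proof of Theorem~\ref{thm:rate}. Let $f$ be uniform, $1\le m\le k-1$, and $\kappa_1,\dots,\kappa_m\in\{1,2\}$. If $\kappa_j=1$, a \emph{$j$-link} is an edge of weight $b_j$. If $\kappa_j=2$, it is an edge of weight $0$ into a new random node, which continues to the destination with weight $b_j$ or $-b_j$, each with probability $\frac12$.

Player~$0$ owns nodes $v_1,\dots,v_m$ and $v_j^+,v_j^-$ for $2\le j\le m$. The node $v_j^\pm$ has a loop of weight $\pm b_j$. For $j<m$, there are $j$-links in both directions between $v_j$ and each of $v_{j+1},v_{j+1}^+,v_{j+1}^-$. The node $v_m$ has an $m$-link to itself.

Let $G_j$ be the component formed by the links of index at least $j$ and the loops of index greater than $j$. The whole graph is $G_1$. For $2\le j\le m$, let $F_j$ be $G_j$ together with the two loops of index $j$, and let $F_{m+1}=\emptyset$. The set $F_j$ contains loops of weights $\pm b_j,\dots,\pm b_m$, which span all its weights. So it is centered and has no noisy action. Its components are $G_j$ and two loops, and these loops have no children.

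If $\kappa_j=1$, a flow of weight $0$ in $G_j$ cannot use a $j$-link, so $Z(G_j)=F_{j+1}$. If $\kappa_j=2$, then $G_j$ is centered and $M(G_j)$ is spanned by $b_{j+1},\dots,b_m$. Its noisy actions are the random actions of the $j$-links, and $Z(G_j\setminus Y(G_j))=F_{j+1}$.

Thus the plain chain takes $\kappa_j$ levels to pass from $G_j$ to $F_{j+1}$, and $r=\kappa_1+\dots+\kappa_m$. If $\kappa_1=1$, the quiet chain is the same. If $\kappa_1=2$, it reaches $F_2$ one level earlier. By Theorem~\ref{thm:depth}, the choices with $\kappa_1=1$ give the rates $t^{1/r}$ for $1\le r\le2k-3$. Those with $\kappa_1=2$ give $(t\llog t)^{1/r}$ for $2\le r\le2k-2$. Taking all $\kappa_j=1$ gives deterministic graphs with all the rates in $\Delta_k$.

For the logarithmic bound, let player~$0$ repeatedly choose between two coins. They yield $b_1$ with probabilities $\frac23$ and $\frac13$ respectively, and $-b_1$ otherwise. This graph is self-correcting. Under any strategy, a block of $\lfloor i/2\rfloor$ tosses yields only $b_1$ with conditional probability at least $3^{-i/2}$. There are at least $2^i/i$ disjoint such blocks between tosses $2^i$ and $2^{i+1}$. By Borel--Cantelli, almost surely one of them succeeds for every large $i$. So $D(t)$ is almost surely not $o(\log t)$. \qed

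\section{Games with a Fixed Number of Colors}\label{sec:fixed}

The reduction of Lemma~\ref{lem:hard} uses an unbounded number of colors. For deterministic arenas with uniform target, this is necessary unless P${}={}$NP. The proof uses the perfect half space games of Colcombet, Jurdzi\'nski, Lazi\'c, and Schmitz~\cite{CJLS17}, truncated after $r$ directions.

\begin{theorem}\label{thm:fixed}
For every fixed $k$, the rate of a deterministic $k$-colored arena with uniform target is computable in polynomial time.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rate}, it suffices to decide, for each $r\le k-1$, whether player~$1$ can prevent $o_f(t^{1/r})$. Multiply the weights by $k$, so that their entries are integers of absolute value at most $k$. Let $\mathcal L$ be the set of vectors in $\mathbb Z^k$ whose entries have absolute value at most $(k^2|V|)^k$.

In an auxiliary game, a position also carries a label $(\lambda_1,\dots,\lambda_r)\in\mathcal L^r$, which player~$1$ chooses anew before every move. Payoffs lie in $\mathbb Z^{2r}$. Changing $\lambda_i$ pays $-1$ in coordinate $2i-1$, and an edge $e$ pays $\lambda_i\cdot w(e)$ in coordinate $2i$. We claim that player~$1$ can prevent $o_f(t^{1/r})$ iff he has a memoryless strategy in the auxiliary game under which every reachable simple cycle has lexicographically positive payoff.

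This condition can be tested in polynomial time. Read payoffs as integers, in a base greater than twice the absolute value of any coordinate of the payoff of a simple cycle. The condition then says that a mean-payoff game of polynomial size, with polynomially bounded weights, has positive value. This is decided by the algorithm of~\cite{ZP96}.

(Only if) Let $\tau$ be a memoryless strategy that prevents the goal. By Corollary~\ref{cor:reach} and Theorem~\ref{thm:depth}, every reachable maximal component of $A_\tau$ has depth at most $r$. Let $K$ be a component in one of their trees. Negating the vector of~\eqref{eq:farkas} gives $\lambda_K$ such that $\lambda_K\cdot w$ is $0$ on the simple cycles in $Z(K)$ and at least $1$ on the other simple cycles of $K$. These constraints have $k$ unknowns and integer coefficients bounded by $k|V|$. By Cramer's rule, and after clearing denominators, we can take $\lambda_K\in\mathcal L$.

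Player~$1$ follows $\tau$. At a node $v$ he sets $\lambda_i=\lambda_K$, where $K$ is the component of level $i$ containing $v$, and $\lambda_i=0$ if there is none. Consider a reachable cycle, and let $K$ be the deepest component that contains its projection, say at level $i$. The labels $\lambda_1,\dots,\lambda_i$ are constant on the cycle. Its projection lies in $Z(K')$ for every proper ancestor $K'$ of $K$, but not in $Z(K)$. So its payoff is $0$ before coordinate $2i$ and positive in that coordinate.

(If) Fixing the strategy gives a deterministic graph, in which we give weight $0$ to the relabeling steps. Consider the plain chain of a reachable maximal component. We show by induction on $i\le r+1$ that all cycles in $R_i$ have payoff $0$ in the first $2i-2$ coordinates.

Assume this for some $i\le r$, and let $K$ be a component of $R_i$. Coordinate $2i-1$ is never positive, so lexicographic positivity forces it to vanish on the cycles of $K$. Hence $\lambda_i$ is constant on $K$, and $\lambda_i\cdot w\ge0$ on its cycles. Each simple cycle in $Z(K)$ occurs in some cycle decomposition of a flow of weight $0$, so it has $\lambda_i\cdot w=0$. This completes the induction.

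A cycle in $R_{r+1}$ would have payoff $0$, so $R_{r+1}=\emptyset$. By Lemma~\ref{lem:lower}, no play consistent with the strategy satisfies $o_f(t^{1/r})$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The best almost-sure order of the deviation in a colored game is either at most logarithmic or one of the $4k-6$ functions in $\Gamma_k$. In deterministic games it is one of exactly $k$ functions. For rational data, deciding any polynomial tolerance has the same Co-NP upper bound as deciding balance, even with random nodes.

Two questions remain. With random nodes, we decide boundedness and show that the bound $\log t$ is attained, but we do not classify the unbounded rates below $\log t$. We also do not know whether Theorem~\ref{thm:fixed} extends to random nodes, even given an oracle for stochastic mean-payoff games.

\begin{thebibliography}{99}\small
\bibitem{Ajd25} M. Ajdar\'ow. Efficient analysis of polynomial asymptotic estimates for VASS MDPs. arXiv:2503.05006, 2025.
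\bibitem{Ajd26} M. Ajdar\'ow. Polynomial VASS MDPs. arXiv:2611.04082, 2026.
\bibitem{AK21} M. Ajdar\'ow and A. Ku\v{c}era. Deciding polynomial termination complexity for VASS programs. CONCUR 2021.
\bibitem{AK23} M. Ajdar\'ow and A. Ku\v{c}era. Asymptotic complexity estimates for probabilistic programs and their VASS abstractions. CONCUR 2023.
\bibitem{dA97} L. de Alfaro. \emph{Formal Verification of Probabilistic Systems}. PhD thesis, Stanford University, 1997.
\bibitem{BFMM09} A. Bianco, M. Faella, F. Mogavero, and A. Murano. Balanced paths in colored graphs. MFCS 2009.
\bibitem{BFMM10} A. Bianco, M. Faella, F. Mogavero, and A. Murano. Quantitative fairness games. QAPL 2010.
\bibitem{Bla56} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{CD16} K. Chatterjee and L. Doyen. Perfect-information stochastic games with generalized mean-payoff objectives. LICS 2016.
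\bibitem{CDHR10} K. Chatterjee, L. Doyen, T. A. Henzinger, and J.-F. Raskin. Generalized mean-payoff and energy games. FSTTCS 2010.
\bibitem{CV13} K. Chatterjee and Y. Velner. Hyperplane separation technique for multidimensional mean-payoff games. CONCUR 2013.
\bibitem{CJLS17} T. Colcombet, M. Jurdzi\'nski, R. Lazi\'c, and S. Schmitz. Perfect half space games. LICS 2017.
\bibitem{DV95} A. Darte and F. Vivien. Revisiting the decomposition of Karp, Miller and Winograd. \emph{Parallel Processing Letters} 5, 1995.
\bibitem{Fre75} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{GH10} H. Gimbert and F. Horn. Solving simple stochastic tail games. SODA 2010. See also arXiv:0811.3978.
\bibitem{GK} H. Gimbert and E. Kelmendi. Submixing and shift-invariant stochastic games. arXiv:1401.6575.
\bibitem{JLS15} M. Jurdzi\'nski, R. Lazi\'c, and S. Schmitz. Fixed-dimensional energy games are in pseudo-polynomial time. ICALP 2015.
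\bibitem{KMW67} R. M. Karp, R. E. Miller, and S. Winograd. The organization of computations for uniform recurrence equations. \emph{J. ACM} 14, 1967.
\bibitem{Kop06} E. Kopczy\'nski. Half-positional determinacy of infinite games. ICALP 2006.
\bibitem{KS88} S. R. Kosaraju and G. F. Sullivan. Detecting cycles in dynamic graphs in polynomial time. STOC 1988.
\bibitem{Sto70} W. F. Stout. A martingale analogue of Kolmogorov's law of the iterated logarithm. \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.} 15, 1970.
\bibitem{VCD15} Y. Velner, K. Chatterjee, L. Doyen, T. A. Henzinger, A. Rabinovich, and J.-F. Raskin. The complexity of multi-mean-payoff and multi-energy games. \emph{Inf. Comput.} 241, 2015.
\bibitem{Zul20} F. Zuleger. The polynomial complexity of vector addition systems with states. FoSSaCS 2020.
\bibitem{ZP96} U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. \emph{Theor. Comput. Sci.} 158, 1996.
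\end{thebibliography}

\end{document}
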